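# Nonvanishing costates for reflecting boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Mayer problem for a control system reflected on a fixed closed set $K$, with autonomous $C^1$ data and convex velocity sets. We assume that, at each point of the optimal trajectory, either $K$ is prox-regular or the system is controllable transversally to $K$. We prove a maximum principle with a constant Hamiltonian and an adjoint equation in weak form. We then show that the costate can be chosen nonzero at every time after an explicit time $\tau$, if it may restart at characteristic boundary points. For time-optimal trajectories $\tau=0$. When $K$ is prox-regular, all small changes of the control on $[0,s]$, $s<\tau$, can be completed to optimal controls. Examples show that the restarts, the time $\tau$ and the assumption on $K$ cannot be removed.

**Mathematics Subject Classification.** 49K15, 49K21, 49J52, 34A60.

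**Keywords.** Boundary reflection, Sweeping process, Pontryagin's principle, Nondegeneracy, Nonregular sets.

## 1. Introduction

We are concerned with the controlled variational inequality

$$\begin{cases} i)\ y'(t)\in f(y(t),u(t))-N_K(y(t)) & \text{a.e. } t\in[0,T],\\ ii)\ y(t)\in K\ \text{ for all } t\in[0,T],\quad y(0)=x,\end{cases}\tag{1}$$

where $K\subset\mathbb R^N$ is closed, $N_K$ is its normal cone, and $u(\cdot)$ is measurable with values in a compact metric space $(U,d)$. The associated Mayer problem is

$$\text{minimize }\{g(y(T))\mid (y(\cdot),u(\cdot))\text{ satisfies (1)}\}.\tag{$\mathcal P$}$$

The reflection merges trajectories. As a result, an adjoint state integrated backward from $T$ may be annihilated on the boundary, and the minimum condition is then empty at all earlier times. This happens even on a half-plane, with linear data and a unique optimal control (Remark 5.2).

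Serea [16, Theorem 3.5] obtained an adjoint inclusion for $(\mathcal P)$ when the distance to $K$ is $C^{1,1}$. For convex $K$, and for optimal trajectories that are limits of penalized ones, she proved that the penalized adjoints have a weak limit satisfying the minimum condition. No adjoint equation is given for this limit, and it may be zero. She observed on an example [16, Remark 5.1] that the penalized adjoints carry information which the limit loses.

Maximum principles with adjoints of bounded variation are now known for smooth sets [1,8,18] and for sets with corners [12,14]. The most general versions that we know are in [6,7,9,10]. As far as we are aware, all these works require the set to be prox-regular. Their nontriviality conditions are global or concern the endpoints, a typical one being $\lambda+\|p(T)\|>0$. They do not prevent the costate from vanishing on an interval.

We improve the optimality conditions of [16] in two directions, for every optimal pair.

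* **The set need not be prox-regular.** At the points of the trajectory where it is not, we ask for transversal controllability. Reentrant corners are then allowed. If $0$ is interior to the velocity sets, every closed set is allowed.
* **The costate does not vanish after a time $\tau$ defined by the problem.** It may have to restart, but only at characteristic boundary points. For time-optimal trajectories, $\tau=0$.

Our data are less general than those of [7,9,10] in other respects: the set is fixed, and $f$ is autonomous and $C^1$ in the state. Also, we prove bounded variation of the costate only for $C^2$ boundaries, and we give no sign condition on the boundary measure.

Let us describe the method. We keep the normal cone and penalize the residual of the equation, in the spirit of Balakrishnan [4]. The adjoint equation comes from flows that preserve $K$. The main estimate bounds all earlier values of the approximate costate by its present value, so that it can be renormalized at any time. Several ideas are borrowed. Starting just outside an attainable set is the classical way to treat boundary trajectories [11], and using the speed of time as a control goes back to Dubovitskii and Milyutin. Controllability and the Hamiltonian are used against degeneracy under state constraints in [2]. Our controllability condition is analogous to the normal controllability of stratified problems [5].

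Section 2 fixes the setting and Section 3 states the results. The approximating problems are studied in Section 4. Section 5 contains the passage to the limit and two examples.

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and product, $A^*$ for the transpose of $A$, $B$ for the closed unit ball, and $\Pi_X$ for the projection on $X$. The Hamiltonian is $H(y,p):=\min_{u\in U}\langle p,f(y,u)\rangle$.

## 2. Setting of the problem

### 2.1. Assumptions

**[A1]** The map $f:\mathbb R^N\times U\to\mathbb R^N$ and its derivative $f_x$ in the state are continuous, $\|f\|\le M$, $\|f_x\|\le L_f$, and each set $f(y,U)$ is convex.

**[A2]** The function $g:\mathbb R^N\to\mathbb R$ is of class $C^1$.

Let $\hat N_K(y)$ be the cone of vectors $\xi$ with $\langle\xi,z-y\rangle\le o(\|z-y\|)$ as $z\to y$ in $K$. We define $N_K$ as the smallest set-valued map on $K$ that has a closed graph and whose values are convex cones containing $\hat N_K(y)$. It is Clarke's normal cone whenever the latter has a closed graph, for instance on Lipschitz domains. If $\Psi$ is a $C^1$ diffeomorphism of $\mathbb R^N$ with $\Psi(K)=K$, then

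$$(D\Psi(y)^*)^{-1}N_K(y)\subset N_K(\Psi(y)).\tag{2}$$

Indeed, this holds for $\hat N_K$, and it passes to $N_K$ by minimality.

**Definition 2.1.** A point $z\in K$ is *proximal* if there are $c\ge0$ and an open neighborhood $O$ of $z$ such that

$$\langle\xi,y_2-y_1\rangle\le c\|\xi\|\|y_2-y_1\|^2\quad\text{for all } y_1,y_2\in K\cap O,\ \xi\in\hat N_K(y_1).\tag{3}$$

This is prox-regularity at $z$. Inequality (3) makes the graph of $\hat N_K$ closed over $O$, so $N_K=\hat N_K$ there. By [15], $z$ is proximal if and only if $\Pi_K$ is single-valued near $z$, and $\Pi_K$ is then Lipschitz near $z$. Thus the *proximal retracts* of [16] are the sets whose points are all proximal, and for them (1) is the system of [16].

**Definition 2.2.** A *tangent field* is a compactly supported $C^1$ vector field $\phi$ whose flow maps $K$ onto $K$ at all times. Let $E(z)$ be the span of the values at $z$ of all tangent fields. A point $z\in K$ is

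* *controllable* if $H(z,\nu)<0$ for every nonzero $\nu\perp E(z)$;
* *characteristic* if $H(z,\nu)=0$ for some nonzero $\nu\perp E(z)$.

At interior points $E(z)=\mathbb R^N$, so they are controllable and not characteristic. If $K$ is given by $C^2$ inequalities with independent active gradients, $E(z)$ is the tangent space of the face through $z$.

A *trajectory* is a solution of (1) in $H^1=W^{1,2}$. Throughout, $(\bar y,\bar u)$ is an optimal pair for $(\mathcal P)$. We write $g_*:=g(\bar y(T))$, and $\bar\xi:=f(\bar y,\bar u)-\bar y'\in N_K(\bar y)$ for the reaction.

**[A3]** For every $t\in[0,T]$, the point $\bar y(t)$ is proximal or controllable.

### 2.2. Control systems with reflecting boundary

The following facts are standard (see [13,17]). We include proofs for our choice of normal cone.

**Lemma 2.3.**

(i) *If $y_n\to y$ uniformly, $\xi_n\rightharpoonup\xi$ in $L^2$ and $\xi_n\in N_K(y_n)$ a.e., then $\xi\in N_K(y)$ a.e.*

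(ii) *Let $F(t,z)$ be measurable in $t$ and continuous in $z$, with $\|F(t,z)\|\le\beta(t)$ and $0<\beta\in L^2$. From every point of $K$ there is an $H^1$ arc $z$ in $K$ with $z'+\zeta=F(t,z)$, $\zeta\in N_K(z)$ and $\|\zeta\|\le\beta$ a.e.*

(iii) *If an arc $y$ in $K$ is differentiable at an interior time $t$ and $y(t)$ is proximal, then $y'(t)\perp N_K(y(t))$.*

*Proof.* (i) Since the graph is closed and the values are cones, $\operatorname{dist}(\xi_n,N_K(y))\le\omega_n\|\xi_n\|$ with $0\le\omega_n\le1$ and $\omega_n\to0$ a.e. The integral of the left side therefore tends to $0$. As a function of $\xi_n$, this integral is convex and continuous on $L^2$, hence weakly lower semicontinuous.

(ii) Given a partition $(t_i)$, put $\tilde z_i:=z_i+\int_{t_i}^{t_{i+1}}F(t,z_i)\,dt$ and choose $z_{i+1}\in\Pi_K(\tilde z_i)$. On $(t_i,t_{i+1})$ set
$$\zeta:=\beta\,(\tilde z_i-z_{i+1})\Big/\int_{t_i}^{t_{i+1}}\beta .$$
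Then $\zeta\in\hat N_K(z_{i+1})$ and $\|\zeta\|\le\beta$. The arc with derivative $F(t,z_i)-\zeta$ interpolates the $z_i$ and has speed at most $2\beta$. Refine the partition and apply Ascoli's theorem and (i).

(iii) Apply (3) to $y(t)$ and $y(t\pm s)$, divide by $s$, and let $s\downarrow0$. □

Let $S(s)$ be the set of points of $K$ from which some trajectory on $[s,T]$ satisfies $g(y(T))\le g_*$. It contains $\bar y(s)$.

**Definition 2.4.** A time $s\in[0,T)$ is *slack* if, for some $\eta>0$, the set $S(s)$ contains every point joined to $\bar y(s)$ by a curve in $K$ of length at most $\eta$. We denote by $\tau$ the infimum of the times that are not slack, with $\tau:=T$ if there are none.

**Proposition 2.5.** *Assume (A1) and (A2).*

(i) *If no trajectory issued from $x$ meets $\{g\le g_*\}$ before time $T$, then $\tau=0$.*

(ii) *Let $K$ be a proximal retract and $0<s<\tau$. There is $\eta>0$ such that every control on $[0,s]$ that differs from $\bar u$ on a set of measure at most $\eta$ extends to an optimal control. In particular, $\tau=0$ if the optimal control is unique and $U$ is not a singleton.*

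*Proof.* (i) If $s\in(0,T)$ is slack, then $\bar y(s-\eta)\in S(s)$ for small $\eta>0$. As the system is autonomous, $\{g\le g_*\}$ can be reached at time $T-\eta$, a contradiction.

(ii) By Lemma 2.3(iii), speeds and reactions are bounded by $M$. Trajectories from $x$ thus stay in a compact part of $K$, on which (3) holds with one constant. For a trajectory $y$ with control $u$, the function $\Delta=\|y-\bar y\|$ satisfies
$$\Delta'\le(L_f+2cM)\Delta+2M\mathbf 1_{\{u\ne\bar u\}}.$$
Hence $\Delta(s)=O(\eta)$. The segment from $y(s)$ to $\bar y(s)$ projects onto a curve in $K$ of length $O(\eta)$. Since $s$ is slack, $y(s)\in S(s)$ for small $\eta$. □

## 3. Main results

For a tangent field $\phi$, put
$$A_\phi:=D\phi(\bar y)\bar y'-D\phi(\bar y)^*\bar\xi-f_x(\bar y,\bar u)\phi(\bar y).$$

**Definition 3.1.** A *costate* on an open interval $J\subset(0,T)$ is a function $p\in L^\infty_{loc}(J;\mathbb R^N)$ with the following properties. First, a.e. on $J$,

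$$\langle p,f(\bar y,\bar u)\rangle=\min_{u\in U}\langle p,f(\bar y,u)\rangle,\qquad\langle p,\bar\xi\rangle=0.\tag{4}$$

Second, this minimum is a.e. equal to a constant $h$, called the *Hamiltonian* of $p$. Third, for every tangent field $\phi$, the function $\langle p,\phi(\bar y)\rangle$ has a locally absolutely continuous representative $\pi_\phi$, and

$$\pi_\phi'=\langle p,A_\phi\rangle\quad\text{a.e. on } J.\tag{5}$$

A costate on $(\alpha,T)$ is *terminal* if it is bounded and there is $\lambda\in\{0,1\}$ with $(\lambda,h)\neq(0,0)$ and

$$\pi_\phi(T)=\lambda\langle\nabla g(\bar y(T)),\phi(\bar y(T))\rangle\quad\text{for every tangent field }\phi,\tag{6}$$

where $\lambda=1$ is required if $\bar y(T)$ is proximal.

While $\bar y$ is interior to $K$, locally constant fields turn (5) into $-p'=f_x^*p$. Proposition 3.4 identifies (5) on a smooth boundary.

**Theorem 3.2.** *Let $K$ be closed and let $(\bar y,\bar u)$ be an optimal pair for $(\mathcal P)$. Assume (A1)–(A3).*

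(i) *There exists a terminal costate on $(0,T)$.*

(ii) *Suppose $\tau<T$. There exist a relatively closed set $Z\subset(\tau,T)$ and a measurable function*
$$p:(\tau,T)\to\mathbb R^N\setminus\{0\}$$
*that satisfies (4) a.e. on $(\tau,T)$ and has the following properties.*

* (a) *On each component of $(\tau,T)\setminus Z$, $p$ is a costate, and $\|p\|$ is locally essentially bounded away from zero.*
* (b) *For every $t\in Z$, the point $\bar y(t)$ is characteristic. For a.e. $t\in Z$, $p(t)\perp E(\bar y(t))$ and $H(\bar y(t),p(t))=0$.*
* (c) *On a component $(\alpha,\beta)$ with $\alpha\in Z$, the Hamiltonian is zero and $\pi_\phi(\alpha+)=0$ for every tangent field $\phi$.*
* (d) *If $\nabla g(\bar y(T))$ is not orthogonal to $E(\bar y(T))$, then some component ends at $T$, and $p$ is a terminal costate on it.*

We call $Z$ the set of *restarts*. By (c), a piece of $p$ that begins at a restart remains a costate when it is continued backward by zero. The theorem replaces this trivial continuation with a nonzero one, back to time $\tau$.

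**Corollary 3.3.** *Assume (A1)–(A3).*

(i) *For a.e. $t\in(\tau,T)$, the velocity $f(\bar y(t),\bar u(t))$ lies on the boundary of $f(\bar y(t),U)$.*

(ii) *If $\bar y$ meets no characteristic point, then $Z=\emptyset$. This condition and (A3) both hold, for any closed $K$, if $0$ is interior to $f(z,U)$ for all $z\in\partial K$.*

(iii) *If $(\bar y,\bar u)$ is any pair that reaches the target $\{g\le0\}$ in minimal time $T>0$ and satisfies (A3), then Theorem 3.2 holds with $\tau=0$. Every closed target has this form.*

*Proof.* Assertion (i) follows from (4) and $p\ne0$, and (ii) follows from (b) and Definition 2.2. In (iii), $g(\bar y(T))=0$, and a trajectory with $g(y(T))<0$ would reach the target earlier. So the pair is optimal for $(\mathcal P)$, and Proposition 2.5(i) applies. Finally, every closed set is the zero set of a nonnegative smooth function. □

**Proposition 3.4.** *Assume (A1) and (A2). Let $K=\{\psi\le0\}$, where $\psi\in C^2$ and $\nabla\psi\ne0$ on $\{\psi=0\}$, and write $\bar\xi=\sigma\nabla\psi(\bar y)$. The costates in Theorem 3.2(i) and (ii)(a) can be chosen locally of bounded variation, with*

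$$dp=\big(-f_x(\bar y,\bar u)^*p+\sigma\nabla^2\psi(\bar y)p\big)\,dt+\nabla\psi(\bar y)\,d\mu,\tag{7}$$

*where $\mu$ is a locally finite signed measure carried by $\{t\mid\psi(\bar y(t))=0\}$.*

Theorem 3.2 and Proposition 3.4 are proved in Section 5.

## 4. Approximation of the reflected control problem

We assume (A1)–(A3) in this section.

### 4.1. Some properties of $K$ near the optimal trajectory

**Lemma 4.1.** *There are relatively open sets $P,Q$ covering $[0,T]$, constants $c,R>0$ and tangent fields $\phi_1,\dots,\phi_l$ such that:*

* *for $t\in P$, the points of $K\cap(\bar y(t)+2RB)$ are proximal and any two of them satisfy (3);*
* *for $t\in Q$, $y\in\bar y(t)+2RB$ and $p\in\mathbb R^N$,*

$$\|p\|\le c\Big(\sum_i|\langle p,\phi_i(y)\rangle|-H(y,p)\Big).\tag{8}$$

*We can arrange that $T\in P$ if $\bar y(T)$ is proximal, and that $P=[0,T]$ if $K$ is a proximal retract.*

*Proof.* Let $z$ be controllable, and choose tangent fields $\phi_i$ whose values span $E(z)$. By compactness, $A\sum_i|\langle p,\phi_i(z)\rangle|-H(z,p)$ is positive on the unit sphere when $A$ is large. Replacing $\phi_i$ by $A\phi_i$, we obtain (8) near $z$. Adding further fields preserves (8). Now cover $[0,T]$ by finitely many small intervals, using (3) at proximal points and (8) at the others. □

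### 4.2. Approximating problems

Let $I=[a,T]$. A *process* on $I$ is a triple $w=(y,\xi,m)$ such that:

* $y\in H^1(I)$ takes values in $K$, and $\|y-\bar y\|_\infty\le R$;
* $\xi\in L^2(I)$, and $\xi\in N_K(y)$ a.e.;
* $m=(m_t)$ is a weakly measurable family of positive measures on $U$, whose mass $v(t):=m_t(U)$ satisfies $v\ge1/2$ and $v\in L^2(I)$.

We write $f(y,m):=\int_Uf(y,u)\,m_t(du)$, and likewise for $f_x$. The *residual* of $w$ is
$$r:=y'+\xi-f(y,m).$$
The distance from $w$ to $\bar w:=(\bar y,\bar\xi,\delta_{\bar u})$ is measured by

$$D(w):=\int_I\Big(\|y-\bar y\|^2+(v-1)^2+\int_Ud(u,\bar u(t))\,m_t(du)\Big)dt+\int_{I\setminus P}\|\xi-\bar\xi\|^2dt.$$

The reaction is not penalized on $P$. There, Lemma 2.3(iii) gives

$$\|\xi\|^2=\langle\xi,f(y,m)+r\rangle,\qquad\text{so that}\quad\|\xi\|\le Mv+\|r\|.\tag{9}$$

**Lemma 4.2.**

(i) *Suppose that $D(w_n)$ and $\|r_n\|_{L^2}$ are bounded. There is a process $w$ such that, along a subsequence, $y_n\to y$ uniformly, $(y_n',\xi_n,v_n,r_n)\rightharpoonup(y',\xi,v,r)$ in $L^2$, and $D(w)\le\liminf D(w_n)$.*

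(ii) *If $r=0$, then $y(a)$ is joined to $y(T)$ by a trajectory of duration $\int_Iv$.*

*Proof.* (i) By (9) and the bound on $D$, the functions $v_n$, $\xi_n$ and $y_n'$ are bounded in $L^2$. The $m_n$ are bounded in the dual of the separable space $L^2(I;C(U))$. Extract weak and weak-$*$ limits. Since
$$\|f(y_n,m_n)-f(y,m_n)\|\le L_fv_n\|y_n-y\|_\infty,$$
we have $f(y_n,m_n)\rightharpoonup f(y,m)$. Lemma 2.3(i) and the convexity of $D$ give the rest.

(ii) Use $\int_a^tv$ as a new time. The new velocity is $f(y,m)/v-\xi/v$, and its squared $L^2$ norm is $\int\|y'\|^2/v<\infty$. By convexity, $f(y,m)/v\in f(y,U)$. Filippov's selection lemma provides a control. □

For large integers $k$ and for $\Lambda\ge1$, we minimize

$$\Phi(w):=\gamma(y(T))+\|r\|_{L^2(I_k)}+\Lambda\|r\|^2_{L^2(I\setminus I_k)}+\Lambda\Big(\int_Iv-\theta_k\Big)^2+\varepsilon_kD(w)$$

over the processes with $y(a)=x_k$. The data depend on the part of the theorem to be proved.

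**Case (i).** Take $a=0$, $x_k=x$, $\theta_k=T$, $I_k=\emptyset$, $\varepsilon_k=1/k$ and $\gamma=g-g_*$. Then $\Phi(\bar w)=0$.

**Case (ii).** Take $a=\tau<T$. Choose a time $s_k\in[\tau,\tau+1/k]$ that is not slack, and a point $x_k\notin S(s_k)$ joined to $\bar y(s_k)$ by a curve in $K$ of length at most $1/k$. Put
$$I_k=[\tau,\tau+2/k],\qquad\theta_k=T-s_k,\qquad\gamma=\Lambda\max(g-g_*,0)^2.$$

To choose $\varepsilon_k$, we build a comparison process $w_k^0$, equal to $\bar w$ outside $I_k$. On $I_k$, its arc runs at constant speed from $x_k$ to $\bar y(\tau+2/k)$, along a curve in $K$ of length at most $1/k+\int_{I_k}\|\bar y'\|$. There we take $\xi=0$ and $m_t=(1-k(s_k-\tau)/2)\,\delta_{\bar u(t)}$. Then $\int_Iv=\theta_k$ and
$$\int_{I_k}\|y'\|^2\le\frac1k+2\int_{I_k}\|\bar y'\|^2\to0.$$
So $w_k^0$ is a process for large $k$, and both $\|r_k^0\|_{L^2}$ and $D(w_k^0)$ tend to $0$. With $\varepsilon_k:=\|r_k^0\|_{L^2}^{1/2}+1/k$, we get $\Phi(w_k^0)=\varepsilon_k\eta_k$, where $\eta_k\to0$ does not depend on $\Lambda$.

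**Lemma 4.3.** *In both cases there are $\Lambda=\Lambda_k$ and minimizers $w_k=(y_k,\xi_k,m_k)$ such that, along a subsequence, $y_k\to\bar y$ uniformly and*

$$\big(v_k,\ r_k,\ \xi_k,\ y_k',\ f(y_k,m_k),\ f_x(y_k,m_k)\big)\to\big(1,\ 0,\ \bar\xi,\ \bar y',\ f(\bar y,\bar u),\ f_x(\bar y,\bar u)\big)\tag{10}$$

*in $L^2$ and a.e. In case (ii), moreover, $\|r_k\|_{L^2(I_k)}\ne0$.*

*Proof.* Minimizers exist by Lemma 4.2(i). Fix $k$ and let $\Lambda\to\infty$.

In case (i), $\gamma(y(T))$ is bounded. Since $\Phi\le0$ at a minimizer, $D$ stays bounded, $r\to0$ in $L^2$ and $\int v\to T$. By Lemma 4.2 and the optimality of $\bar y$, we have $\liminf\gamma(y(T))\ge0$. Hence $D\to0$.

In case (ii), all terms of $\Phi$ are nonnegative. So $D\le\eta_k$, $\|r\|_{L^2(I_k)}\le\varepsilon_k\eta_k$, and $r\to0$ in $L^2(I\setminus I_k)$. Suppose that $r=0$ on $I_k$ for arbitrarily large $\Lambda$. A limit process would then have $r=0$, $\int v=T-s_k$ and $g(y(T))\le g_*$. Lemma 4.2(ii) would give $x_k\in S(s_k)$, which is false.

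We can thus choose $\Lambda_k$ so that $D(w_k)\to0$ and $\|r_k\|_{L^2}\to0$, with $r_k\ne0$ in $L^2(I_k)$ in case (ii). The $y_k$ are bounded in $H^1$ and converge to $\bar y$ in $L^2$, hence uniformly. Along a subsequence, $m_{k,t}\to\delta_{\bar u(t)}$ weakly for a.e. $t$. Therefore $f(y_k,m_k)$ and $f_x(y_k,m_k)$ converge a.e. They also converge in $L^2$, being bounded by a multiple of $v_k$.

It follows that $\xi_k\rightharpoonup\bar\xi$. The convergence is strong on $I\setminus P$ because $D(w_k)\to0$. On $I\cap P$, (9) gives
$$\int\|\xi_k\|^2\to\int\langle\bar\xi,f(\bar y,\bar u)\rangle=\int\|\bar\xi\|^2,$$
so it is strong there too. The convergence of $y_k'$ follows. □

### 4.3. The adjoint systems for the approximating problems

We take $k$ so large that $\|y_k-\bar y\|_\infty<R$ and $\varepsilon_k\le1$. The letter $C$ denotes constants independent of $k$ and of the times involved. Define

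$$p_k:=\begin{cases}-r_k/\|r_k\|_{L^2(I_k)}&\text{on } I_k,\\-2\Lambda_kr_k&\text{on } I\setminus I_k,\end{cases}\qquad h_k:=-2\Lambda_k\Big(\int_Iv_k-\theta_k\Big).$$

The part of $\Phi$ containing $r$ is Fréchet differentiable at $r_k$, with gradient $-p_k$. Also $\nabla\gamma(y_k(T))=\lambda_k\nabla g(y_k(T))$, where $\lambda_k=1$ in case (i) and $\lambda_k=2\Lambda_k\max(g(y_k(T))-g_*,0)$ in case (ii). Finally, put
$$G_k:=\{t\in I\mid 1/2<v_k(t)<2\},$$
$$A_{k,\phi}:=D\phi(y_k)y_k'-D\phi(y_k)^*\xi_k-f_x(y_k,m_k)\phi(y_k).$$
By (10), $A_{k,\phi}\to A_\phi$ in $L^2$, and a.e. $t$ belongs to $G_k$ for all large $k$.

**Lemma 4.4.** *We have*

$$H(y_k,p_k)\ge h_k-C\varepsilon_kv_k\quad\text{a.e. on } I,\tag{11}$$
$$|\langle p_k,f(y_k,m_k)\rangle-h_kv_k|\le C\varepsilon_k\quad\text{a.e. on } G_k,\tag{12}$$
$$|\langle p_k,\xi_k\rangle|\le2\varepsilon_k\|\xi_k-\bar\xi\|\|\xi_k\|\quad\text{a.e. on } I.\tag{13}$$

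*For each tangent field $\phi$, the function $\langle p_k,\phi(y_k)\rangle$ has an absolutely continuous representative $\pi_{k,\phi}$ on $I$, with*

$$\pi_{k,\phi}'=\langle p_k,A_{k,\phi}\rangle+\varepsilon_ke_{k,\phi},\qquad\pi_{k,\phi}(T)=\lambda_k\langle\nabla g,\phi\rangle(y_k(T)),\tag{14}$$

*where $e_{k,\phi}\to0$ in $L^1$.*

*Proof.* We differentiate $\Phi$ at $\eta=0$ along four variations.

First replace $m_k$ by $m_k+\eta\chi\delta_u$, with $\eta\ge0$ and $\chi\ge0$ bounded and measurable. This gives, a.e.,
$$\langle p_k,f(y_k,u)\rangle-h_k+2\varepsilon_k(v_k-1)+\varepsilon_kd(u,\bar u)\ge0.$$
Taking $u$ in a countable dense subset of $U$ yields (11).

Next use $(1+\eta\chi)m_k$, with $\eta$ of either sign and $\chi$ bounded and vanishing outside $\{1/2+1/j<v_k<2\}$ for some $j$. This gives, a.e. on $G_k$,
$$\langle p_k,f(y_k,m_k)\rangle-h_kv_k+2\varepsilon_kv_k(v_k-1)+\varepsilon_k\int_Ud(u,\bar u)\,m_{k,t}(du)=0,$$
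which implies (12). The variation $(1+\eta\chi)\xi_k$ gives (13) in the same way.

Finally, let $\Psi_s$ be the flow of $\phi$, and let $\chi\in C^1(I)$ satisfy $\chi(a)=0$. Keep $m_k$, and replace $(y_k,\xi_k)$ by
$$\Big(\Psi_{\eta\chi}(y_k),\ \big(D\Psi_{\eta\chi}(y_k)^*\big)^{-1}\xi_k\Big).$$
By (2), this is a process for small $|\eta|$. The derivative of its residual in $L^2$ is $\chi'\phi(y_k)+\chi A_{k,\phi}$. Hence
$$\lambda_k\chi(T)\langle\nabla g,\phi\rangle(y_k(T))-\int_I\big(\chi'\langle p_k,\phi(y_k)\rangle+\chi\langle p_k,A_{k,\phi}\rangle+\varepsilon_k\chi e_{k,\phi}\big)\,dt=0,$$
where
$$e_{k,\phi}:=2\,\mathbf 1_{I\setminus P}\langle\xi_k-\bar\xi,D\phi(y_k)^*\xi_k\rangle-2\langle y_k-\bar y,\phi(y_k)\rangle.$$
This is the weak form of (14). □

We come to the main estimate. It concerns the nondecreasing function

$$\rho_k(t):=|h_k|+\operatorname*{ess\,sup}_{[a,t]}\frac{\|p_k\|}{v_k}.$$

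**Proposition 4.5.** *For large $k$,*

$$\rho_k(t)\le C(\|p_k(t)\|+\varepsilon_k)\quad\text{for a.e. } t\in G_k,\tag{15}$$
$$\rho_k(T)\le C(\lambda_k+|h_k|+\varepsilon_k).\tag{16}$$

*If $T\in P$, the term $|h_k|$ can be omitted from the right side of (16).*

*Proof.* By (12),

$$|h_k|\le C(\|p_k(t)\|+\varepsilon_k)\quad\text{for a.e. } t\in G_k.\tag{17}$$

*Step 1: intervals in $P$.* Let $[\alpha,\beta]\subset P\cap I$ and $\alpha<t<\beta$. We perturb the residual on $[\alpha,t]$ and steer back to $y_k$ on $[t,\beta]$. Let $\omega\in L^\infty$ vanish outside $[\alpha,t]$, and let $\eta>0$ be small. By Lemma 2.3(ii), we can solve on $[\alpha,\beta]$

$$z'+\zeta=f(z,m_k)+r_k+\eta\omega+F(s,z),\qquad\zeta\in N_K(z),\quad z(\alpha)=y_k(\alpha),\tag{18}$$

where
$$F(s,z):=-\mathbf 1_{(t,\beta)}(s)\,\Pi_B\Big(\frac{z-y_k(s)}{\beta-s}\Big),$$
with $\|\zeta\|\le Mv_k+\|r_k\|+2$. Put $\Delta:=\|z-y_k\|$. As long as $\Delta\le R$, inequality (3) gives
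$$\Delta'\le\vartheta\Delta+\eta\|\omega\|-\|F\|,\qquad\vartheta:=L_fv_k+c(\|\xi_k\|+\|\zeta\|),\qquad\int\vartheta\le C.$$
For small $\eta$, therefore, $\Delta\le C\eta\|\omega\|_{L^1}$ on $[\alpha,\beta]$.

On $(t,\beta)$, as long as $\Delta/(\beta-s)<1$, we have $\|F\|=\Delta/(\beta-s)$ and
$$\Big(\frac{\Delta}{\beta-s}\Big)'\le\vartheta\,\frac{\Delta}{\beta-s}.$$
For small $\eta$, we deduce that $\|F\|\le C\eta\|\omega\|_{L^1}/(\beta-t)$ on all of $(t,\beta)$, and that $z(\beta)=y_k(\beta)$.

Replace $(y_k,\xi_k)$ by $(z,\zeta)$ on $[\alpha,\beta]$. The result is a process with the same endpoints and with residual $r_k+\eta\omega+F$. Since the reaction is not penalized on $P$, the value of $D$ changes by at most $C\eta\|\omega\|_{L^1}$. Using minimality, dividing by $\eta$ and letting $\eta\downarrow0$, we find

$$\int_\alpha^t\langle p_k,\omega\rangle\le C\|\omega\|_{L^1}\Big(\frac1{\beta-t}\int_t^\beta\|p_k\|+\varepsilon_k\Big).\tag{19}$$

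The set $P$ is open, so we may let $\beta\downarrow t$. At every Lebesgue point $t<T$ of $p_k$ with $[\alpha,t]\subset P\cap I$, this gives
$$\operatorname*{ess\,sup}_{[\alpha,t]}\|p_k\|\le C(\|p_k(t)\|+\varepsilon_k).$$

If $[\alpha,T]\subset P\cap I$, we argue in the same way with $t=\beta=T$ and $F=0$. The terminal cost changes by at most $C\lambda_k\eta\|\omega\|_{L^1}+o(\eta)$. Hence $\|p_k\|\le C(\lambda_k+\varepsilon_k)$ a.e. on $[\alpha,T]$.

*Step 2: intervals in $Q$.* Let $[\alpha,t]\subset Q\cap I$, and set
$$\Sigma:=|h_k|+\varepsilon_k+\sum_i|\pi_{k,\phi_i}|.$$
By (8) and (11), $\|p_k\|\le Cv_k\Sigma$ a.e. on $[\alpha,t]$. Then (14) gives
$$|\Sigma'|\le\sum_i\big(Cv_k\|A_{k,\phi_i}\|+|e_{k,\phi_i}|\big)\,\Sigma,$$
and the coefficient is bounded in $L^1$. By Gronwall's lemma, $\|p_k\|/v_k\le C\Sigma(t)$ a.e. on $[\alpha,t]$. By (17), $\Sigma(t)\le C(\|p_k(t)\|+\varepsilon_k)$ for a.e. $t\in G_k$. By (14), $\Sigma(T)\le C(\lambda_k+|h_k|+\varepsilon_k)$.

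*Step 3: iteration.* Choose $\ell>0$ such that every subinterval of $[0,T]$ of length at most $\ell$ lies in $P$ or in $Q$, with $[T-\ell,T]\subset P$ if $T\in P$. Let $\Gamma(t)$ be the essential supremum of $\|p_k\|/v_k$ on $[t-\ell,t]\cap I$. Steps 1 and 2 give

$$\Gamma(t)\le C(\|p_k(t)\|+\varepsilon_k)\quad\text{for a.e. } t\in G_k.\tag{20}$$

They also bound $\Gamma(T)$ by the right side of (16), without $|h_k|$ if $T\in P$.

For large $k$, the set $I\setminus G_k$ has measure less than $\ell/2$. If $t-\ell>a$, we can thus find $t'\in G_k\cap[t-\ell,t-\ell/2]$ at which (20) holds and $\|p_k(t')\|\le2\Gamma(t)$. Hence $\Gamma(t')\le C(\Gamma(t)+\varepsilon_k)$. After at most $2T/\ell$ repetitions, the intervals obtained cover $[a,t]$. Together with (17), this proves (15) and (16). When $T\in P$, we bound $h_k$ by applying (17) at a point of $G_k$ near $T$. □

## 5. Proof of Theorem 3.2

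**Lemma 5.1.** *Let $b\in(a,T]$, and let $n_k\ge\rho_k(b)$ be bounded away from zero. Along a subsequence, $p_k/n_k$ converges weakly in $L^2(a,b)$ to a bounded costate $p$ on $(a,b)$, and $h_k/n_k$ converges to its Hamiltonian $h$. For every tangent field $\phi$, $\pi_{k,\phi}/n_k\to\pi_\phi$ uniformly on $[a,b]$.*

*Proof.* On $[a,b]$ we have $\|p_k\|/n_k\le v_k$ and $|h_k|/n_k\le1$. So limits $p$ and $h$ exist along a subsequence, and $\|p\|\le1$.

Divide (11)–(14) by $n_k$. In each product, the factor multiplying $p_k/n_k$ converges strongly in $L^2$, by (10). From (11) we get $\langle p,f(\bar y,u)\rangle\ge h$ a.e., for each $u$ in a countable dense set. From (12), multiplied by $\mathbf 1_{G_k}$, we get $\langle p,f(\bar y,\bar u)\rangle=h$. From (13) we get $\langle p,\bar\xi\rangle=0$.

By (14), the derivatives of $\pi_{k,\phi}/n_k$ are equi-integrable and converge weakly in $L^1$ to $\langle p,A_\phi\rangle$. The functions themselves converge weakly to $\langle p,\phi(\bar y)\rangle$. So they converge uniformly, and (5) holds. □

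**Proof of (i).** In case (i), apply Lemma 5.1 with $b=T$ and $n_k=1+\rho_k(T)$. We may assume that $1/n_k\to\lambda\ge0$. Then (14) gives (6). By (16), $1\le C(\lambda+|h|)$, and $1\le C\lambda$ if $\bar y(T)$ is proximal. If $\lambda>0$, we divide $p$ by $\lambda$. □

**Proof of (ii).** We use the sequence of case (ii).

*Step 1: limits at all scales.* For $b>\tau$ and large $k$,
$$1=\|p_k\|_{L^2(I_k)}\le\rho_k(b)\,\|v_k\|_{L^2(I_k)}.$$
The last factor tends to $0$, so $\rho_k(b)\to\infty$.

Let $\mathcal D$ be a countable dense subset of $(\tau,T]$ containing $T$. We extract a diagonal subsequence with two properties. For every $b\in\mathcal D$, Lemma 5.1 with $n_k=\rho_k(b)$ gives limits $p^b$, $h^b$, $\pi_\phi^b$. For all $b<b'$ in $\mathcal D$, the ratio $\rho_k(b)/\rho_k(b')$ converges to some $\kappa(b,b')\in[0,1]$. Then, for $b<b'<b''$,

$$(p^{b'},h^{b'})=\kappa(b,b')\,(p^b,h^b)\ \text{ on }(\tau,b),\qquad\kappa(b,b'')=\kappa(b,b')\kappa(b',b'').\tag{21}$$

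Define the open sets
$$O_b:=\{t\in(\tau,b)\mid h^b\ne0,\text{ or }\pi^b_\phi(t)\ne0\text{ for some tangent field }\phi\},$$
and put $Z:=(\tau,T)\setminus\bigcup_{b\in\mathcal D}O_b$.

*Step 2: the components of the complement of $Z$.* If $b\in\mathcal D\cap O_{b''}$, then $\kappa(b,b'')>0$. Otherwise (21) and continuity would give $h^{b''}=0$ and $\pi_\phi^{b''}(b)=0$ for every $\phi$. By the product rule in (21), it follows that $\kappa(b,b')>0$ whenever $b<b'$ are points of $\mathcal D$ in a common set $O_{b''}$.

Let $(\alpha,\beta)$ be a component, and let $b<b'$ belong to $\mathcal D\cap(\alpha,\beta)$. We can subdivide $[b,b']$ by points of $\mathcal D$ so that any two consecutive points lie in a common $O_{b''}$. Hence $\kappa(b,b')>0$. By (21), there is a costate on $(\tau,\beta)$ that is a positive multiple of $p^b$ on $(\tau,b)$ for every $b\in\mathcal D\cap(\alpha,\beta)$. We define $p$ on $(\alpha,\beta)$ as its restriction.

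Each $t\in(\alpha,\beta)$ lies in some $O_{b''}$. By (21), it lies in $O_b$ for every $b\in\mathcal D$ with $t<b<\min(\beta,b'')$. So $h\ne0$, or $\pi_\phi(t)\ne0$ for some $\phi$. Since $|h|\le M\|p\|$ and $|\pi_\phi|\le\|\phi\|_\infty\|p\|$ a.e., this proves (a). If $\alpha\in Z$, then $\alpha$ lies in no $O_b$, which proves (c).

*Step 3: the set $Z$.* Choose a set $\mathcal L\subset(\tau,T)$ of full measure on which (10) holds pointwise. We also require that its points be Lebesgue points of every $p_k$, and that (11)–(13) and (15) hold at them for all large $k$. For $t\in\mathcal L$, (15) and Step 1 give

$$\rho_k(t)\le C\|p_k(t)\|\ \text{ for large } k,\qquad\|p_k(t)\|\to\infty.\tag{22}$$

Let $q(t)$ be a cluster point of $p_k(t)/\|p_k(t)\|$. It can be chosen measurably, since the upper limit of a sequence of measurable maps is a measurable set-valued map with closed values, which are nonempty here [3, Chapter 8].

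Let $t_0\in Z$ and $t\in\mathcal L$ with $t>t_0$. Pick $b\in\mathcal D\cap(t_0,t)$. Since $t_0\notin O_b$, both $h_k$ and $\pi_{k,\phi}(t_0)$ are $o(\rho_k(b))$. By (22), they are $o(\|p_k(t)\|)$. Dividing (11)–(13) by $\|p_k(t)\|$, we obtain

$$H(\bar y(t),q(t))=\langle q(t),f(\bar y(t),\bar u(t))\rangle=0,\qquad\langle q(t),\bar\xi(t)\rangle=0.\tag{23}$$

On $[t_0,t]$ we have $\|p_k\|\le\rho_k(t)v_k$. Integrating (14) over this interval and using (22), we obtain

$$|\langle q(t),\phi(\bar y(t))\rangle|\le C\int_{t_0}^t\|A_\phi\|\quad\text{for every tangent field }\phi.\tag{24}$$

Let $t\downarrow t_0$ in $\mathcal L$, and let $\nu$ be a cluster point of the unit vectors $q(t)$. By (23) and (24), $\nu\perp E(\bar y(t_0))$ and $H(\bar y(t_0),\nu)=0$. So $\bar y(t_0)$ is characteristic.

All but countably many points $t$ of $Z$ are limits from the left of points $t_0$ of $Z$. If such a $t$ lies in $\mathcal L$, then (23) holds, and letting $t_0\uparrow t$ in (24) gives $q(t)\perp E(\bar y(t))$. Setting $p:=q$ on $Z\cap\mathcal L$, we obtain (b), and (4) a.e. on $Z$. On the null set where $p$ is undefined or zero, we give it a fixed nonzero value.

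*Step 4: the terminal condition.* Suppose that $\langle\nabla g,\phi\rangle(\bar y(T))\ne0$ for some tangent field $\phi$. Since $\pi_{k,\phi}(T)/\rho_k(T)$ converges, (14) shows that $\lambda_k/\rho_k(T)$ has a finite limit $\lambda\ge0$. Then $p^T$ satisfies (6) with this $\lambda$. By (16), $\lambda+|h^T|>0$, and $\lambda>0$ if $\bar y(T)$ is proximal.

It follows that $O_T$ contains an interval ending at $T$. By Step 2, $p$ is a positive multiple of $p^T$ on the component containing this interval. Rescaling $p$ there gives (d). □

**Proof of Proposition 3.4.** Here $K$ is a proximal retract, so we take $P=[0,T]$. It suffices to treat the limits $p$ given by Lemma 5.1.

Let $(\mathbf e_i)$ be the standard basis. Multiplied by a cutoff equal to $1$ on a large ball, the $2N$ fields
$$\|\nabla\psi\|^2\mathbf e_i-\partial_i\psi\,\nabla\psi,\qquad\psi\,\mathbf e_i$$
are tangent fields, which we call $\phi_j$. In that ball they span $\mathbb R^N$ where $\psi<0$, and $\nabla\psi^\perp$ where $\psi=0$.

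In (18), take $\alpha=a$ and $\omega=W'$, with $W\in C_c^1((a,t))$. We claim that $\Delta\le C\eta\|W\|_\infty$ on $[a,t]$ for small $\eta$.

The function $\psi(z)$ solves a scalar reflection problem. So $\psi(z(s))=X(s)-\max_{[a,s]}\max(X,0)$, where
$$X(s):=\psi(y_k(a))+\int_a^s\langle\nabla\psi(z),f(z,m_k)+r_k+\eta W'\rangle.$$
The same formula holds for $y_k$, without $W$. Integrating the term in $W'$ by parts and using $\|z'\|_{L^1}\le C$, we obtain
$$|\psi(z)-\psi(y_k)|(s)\le C\eta\|W\|_\infty+C\int_a^s(v_k+\|r_k\|)\Delta.$$
Next, $\langle\xi_k,\phi_j(y_k)\rangle=\langle\zeta,\phi_j(z)\rangle=0$, and so
$$\Big|\frac d{ds}\langle z-y_k-\eta W,\phi_j(y_k)\rangle\Big|\le C(v_k+\|\zeta\|+\|y_k'\|)(\Delta+\eta\|W\|_\infty).$$
By the spanning property and Taylor's formula, for small $\Delta$,
$$\Delta\le C\Big(|\psi(z)-\psi(y_k)|+\sum_j|\langle z-y_k,\phi_j(y_k)\rangle|\Big).$$
Gronwall's lemma now proves the claim.

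Consequently (19) holds with $\|W\|_\infty$ in place of $\|\omega\|_{L^1}$. For a.e. $t<b$, let $\beta\downarrow t$, divide by $n_k$, and use $\|p_k(t)\|\le n_kv_k(t)$. In the limit, $\int\langle p,W'\rangle\le C\|W\|_\infty$. So $p$ has bounded variation on $(a,b)$, and (5) becomes
$$\langle\phi,dp\rangle=-\big(\langle p,f_x\phi\rangle+\sigma\langle D\phi\,p,\nabla\psi\rangle\big)\,dt.$$
Where $\sigma>0$, (4) shows that $p$ is tangent to $\partial K$. Differentiating $\langle\phi,\nabla\psi\rangle=0$ along $p$ gives $\langle D\phi\,p,\nabla\psi\rangle=-\langle\phi,\nabla^2\psi\,p\rangle$. The measure $dp+(f_x^*p-\sigma\nabla^2\psi\,p)\,dt$ is therefore orthogonal to every $\phi_j(\bar y)$, which is (7). □

We end with two examples.

**Remark 5.2 (the restarts and the time $\tau$ are needed).** Take
$$K=\{y_2\ge0\},\quad U=[1,2],\quad f(y,u)=(u,y_1),\quad g(y)=y_2-y_1,\quad T=2,$$
with $f$ truncated for $|y_1|\ge10$. If $x=(x_1,0)$ with $x_1<0$, then $y_2'=y_1^+\ge y_1^+y_1'/2$, where $y_1^+=\max(y_1,0)$. Hence
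$$g(y(2))\ge y_1^+(2)^2/4-y_1(2)\ge-1.$$
Equality holds exactly when $y_1(1)=0$ and $u=2$ on $[1,2]$.

For $x=(-2,0)$, the only optimal control is $\bar u\equiv2$, so $\tau=0$. A terminal costate equals $(1-t,1)$ on $(1,2)$. On $(0,1)$ the reaction is nonzero, so $p_2=0$ by (4). Since $p_1$ is continuous and $p_1'=-p_2$, we find $p=0$ on $(0,1)$. Thus $Z$ cannot be empty. Theorem 3.2(ii) holds with $Z=\{1\}$, $p=(-1,0)$ on $(0,1)$ and $p=(1-t,1)$ on $(1,2)$.

For $x=(-3/2,0)$, the control equal to $3/2$ on $[0,1)$ and to $2$ afterwards is optimal. On $(0,1)$, only $p=0$ satisfies (4), so $\tau\ge1$ by the theorem. No time in $(1,2)$ is slack, because raising $y_2$ there raises the minimal cost. Hence $\tau=1$, and (ii) does not extend to the left of $\tau$.

**Remark 5.3 (assumption (A3) is needed).** Let $K=\{y_2\ge-|y_1|\}$, and let $U$ be the closed unit disc centered at $(-1,-2)$. Take $f(y,u)=u$, $g(y)=-y_1$, $x=(0,2)$ and $T=2$. Every point of $K$ except the origin is proximal.

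We have $y_1'\le0$ in the interior of $K$ and on the left side of its boundary. A trajectory with $y_1(2)>0$ must therefore use $u=(0,-2)$ until it reaches the origin at time $1$. On the right side, $y'=\langle u,e\rangle e$ with $e=(1,-1)/\sqrt2$. So the pair with $\bar u=(0,-2)$ on $(0,1)$ and $\bar u=(-1,-2)+e$ on $(1,2)$, which slides down the right side, is optimal. Proposition 2.5(i) gives $\tau=0$.

By (4), $p$ is a nonnegative multiple of $(-1,0)$ on $(0,1)$, where the Hamiltonian is then zero. On $(1,2)$ it is a nonnegative multiple of $-e$, and the Hamiltonian is negative unless $p=0$. So a costate on $(0,2)$ has $h=0$ and vanishes on $(1,2)$. Then (6) forces $\lambda=0$, and (i) fails.

No point $\bar y(t)$ with $t\ne1$ is characteristic, so the only possible restart is $t=1$. By (c), such a restart would again give $h=0$ and $p=0$ on $(1,2)$. Hence (ii) fails as well.
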